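# Optimal Exercise of American Perpetual Warrants When the Transition Probability of the Geometric Random Walk Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal exercise price of a perpetual warrant on a geometric random walk is very sensitive to the probability $p$ of an upward move. We ask what fraction of the warrant's value can be guaranteed by a holder who does not know $p$ and must learn from the price path. We treat a call that starts at or out of the money, with a known discount factor, a known step factor of at most 2, and a strike on the price lattice. The answer is governed by one parameter $\lambda$, which measures how informative the climb to the strike is. As $\lambda\to\infty$, the best guarantee approaches a constant that we find in closed form. This constant is at least $1/2$ and can be arbitrarily close to $1/2$, because on the paths that produce a pay-off $p$ cannot be distinguished from $1-p$. As $\lambda\to0$, the best guarantee is asymptotic to $2e/\log(1/\lambda)$, which is asymptotically at least twice what a randomized exercise price achieves. We also find the far out-of-the-money limit for the put. Finally, we let the log-returns have any fixed but unknown bounded distribution under which the price can rise and its discounted mean falls. Far out of the money, a holder who knows only the sign of the drift recovers the whole value of the call in the limit. Without the sign, one half is attainable and no larger fraction can be guaranteed.

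## 1 Introduction

The holder of a perpetual American option has a single decision to make, namely when to exercise. When the law of the stock price is known, the solution is classical. It is due to McKean [10] for geometric Brownian motion and to Darling, Liggett and Taylor [3] for random walks. Vanderbei, Pınar and Bozkaya [15] treat the walk that multiplies the price by $\varphi$ with probability $p$ and by $1/\varphi$ otherwise. They obtain the value and the exercise threshold in closed form by linear programming duality.

Their numerical example shows how much depends on $p$. Raising it from $0.50$ to $0.54$ moves the optimal exercise price from $15.50$ to $81.62$. A holder who cannot hedge is unlikely to know $p$ to this accuracy. She does, however, watch the price while she waits, and if the strike is far away she watches it for a long time. This suggests the following question. *What fraction of the value can one exercise rule secure simultaneously for every $p$ at which the value is finite?*

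Stopping under an unknown law has been approached in several ways. Décamps, Mariotti and Villeneuve [4] put a prior on an unknown drift, and Riedel [9] maximizes the worst-case expected pay-off over a set of priors. We compare instead with the pay-off of an informed holder. This is done for independent offers by Schlag and Zapechelnyuk [13] and by Russo, Zeevi and Zhang [12], and for the last-success problem by Paindaveine [8].

The closest work we know is that of Kleer, van Leeuwaarden and Noordenbos [7]. They stop an undiscounted random walk with unknown increments, started at zero, and compare its positive part with the expected maximum. Given $K$ independent sample paths, their sharp infinite-horizon ratio is $(K/(K+1))^{K+1}$. Without samples, they show that the sharp ratio for a finite horizon is the reciprocal of a harmonic number. Our pay-off and benchmark differ from theirs, and our holder has neither samples nor a horizon. She learns only from the path on which she is paid.

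In this paper we determine the best guarantee up to an absolute constant factor for all parameters of the model, and asymptotically exactly at both extremes. Let the price start $n$ steps below the strike, and put $\lambda=(n+1)s_*$, where $s_*$ is an explicit speed defined in Section 3.

- As $\lambda\to\infty$, the guarantee approaches an explicit constant $G\ge1/2$ (Theorem 4.1). Although the number of observations grows without bound, $G$ is in general less than 1. For the step and discount factors used in [15] it is $0.5124$.
- As $\lambda\to0$, the guarantee is asymptotic to $2e/\log(1/\lambda)$. A randomized exercise price achieves at most $(e+o(1))/\log(1/s_*)$ (Theorem 4.2).
- For a fixed unknown bounded step distribution, with a rising price possible and a falling discounted mean, the sign of the drift is the only information lacking far out of the money. The sharp limiting guarantee without it is $1/2$ (Theorem 7.1).

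The obstruction is visible in the linear programs of [15]. The root that governs their dual solution at $p$ is the root that governs their primal solution at $1-p$.

Several of our tools are borrowed. Solving a perpetual option by a change of measure goes back to Beibel and Lerche [2]. The symmetry between $p$ and $1-p$ for a conditioned walk is known from the ruin problem (Stern [14]), and Asmussen [1] shows that a walk conditioned to climb high follows an exponentially tilted law. Log-uniform random thresholds are standard in online search (El-Yaniv, Fiat, Karp and Turpin [5]). Waiting for a square-root boundary to be crossed is a device of sequential analysis (Robbins [11]).

Except in Section 7, we make the following assumptions:

1. The discount factor $\alpha\in(0,1)$ and the step factor $\varphi\in(1,2]$ are known.
2. The strike lies on the price lattice, as in Assumption 1 of [15].
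3. The option is initially at or out of the money.

Section 2 reviews the solution for known $p$, and Section 3 formulates the problem for unknown $p$. The call is analyzed in Section 4 and illustrated in Section 5. Section 6 treats the put and Section 7 treats general step distributions. Appendix A solves a linear program that arises in Section 4.

## 2 Background

Let the stock price be $X_t=S\varphi^{J_t}$, where $S$ is the strike. The walk $J$ starts at $J_0=-n$ with $n\ge0$. It moves up by one with probability $p$ and down by one with probability $q=1-p$. We take $S=1$ and write $h=\log\varphi$. The pay-off of the call at level $k$ is $f_k=(\varphi^k-1)_+$.

**Definition 2.1.** An *exercise rule* is a stopping time $\tau$ for the filtration generated by $J$ and an independent source of randomness. The *value* of the warrant is $v(p)=\sup_\tau\mathbb E_p[\alpha^\tau f_{J_\tau}]$.

Nothing is paid if $\tau=\infty$, and all expectations involving $J_\tau$ are taken over $\{\tau<\infty\}$.

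The larger root of $\alpha(p\xi+q/\xi)=1$, denoted by $\xi_-$ in [15], is
$$\xi=\frac{1+s}{2\alpha p},\qquad s=\sqrt{1-4\alpha^2pq}.\tag{1}$$
We write $b=\log\xi>0$ and call $s$ the *speed* of $p$. For $s\in[0,1)$, let $Q_s$ be the law under which $J$ moves up with probability $(1+s)/2$. If $s>0$, the time $T$ needed to climb $d$ levels is finite $Q_s$-almost surely, and (see [6, Chapter XIV])
$$\mathbb E^{Q_s}T=\frac ds,\qquad \operatorname{Var}^{Q_s}T=\frac{d(1-s^2)}{s^3}.\tag{2}$$

Define
$$M(b)=\sup_{k\ge1}f_ke^{-bk},\qquad \rho_b(k)=\frac{f_ke^{-bk}}{M(b)}.$$
The supremum is finite exactly when $b\ge h$, and $M(h)=1$. The following lemma is the solution of [15], written in the manner of [2].

**Lemma 2.1.** *We have $v(p)=\xi^{-n}M(b)$. If $b\ge h$, every rule $\tau$ satisfies*
$$r(\tau,p):=\frac{\mathbb E_p[\alpha^\tau f_{J_\tau}]}{v(p)}=\mathbb E^{Q_s}[\rho_b(J_\tau)].\tag{3}$$

*Proof.* By (1), $\alpha p\xi=(1+s)/2$ and $\alpha q/\xi=(1-s)/2$. Hence, for a path of length $t$ from $-n$ to $k$, its probability under $p$ multiplied by $\alpha^t$ equals its probability under $Q_s$ multiplied by $\xi^{-(k+n)}$. Summing over paths gives
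$$\mathbb E_p[\alpha^\tau f_{J_\tau}]=\xi^{-n}\,\mathbb E^{Q_s}[f_{J_\tau}\xi^{-J_\tau}]\le\xi^{-n}M(b).$$
Exercising at the first visit to $k\ge1$ yields $\xi^{-n}f_k\xi^{-k}$, and the supremum of this over $k$ is $\xi^{-n}M(b)$. □

Thus $\rho_b(k)$ is the fraction of the value obtained by exercising at level $k$. The ratio $f_{k+1}/f_k$ decreases strictly from $\varphi+1$ to $\varphi$. So for $b>h$ the function $\rho_b$ increases to its maximum and then decreases, while $\rho_h(k)=1-\varphi^{-k}$ increases to 1.

**Lemma 2.2.** *Let $b\ge h$ and $k\ge1$. Then:*

(a) $\rho_b(k)\ge bk\,e^{-bk}$.

(b) $M(b)\ge (h/b)e^{-1-b}$, *and* $M(b)\le h/(e(b-h))$ *if* $b>h$.

(c) $\rho_b(1)\ge1-e^{-b}$ *and* $\rho_b(k)\le(3e^{-b})^{k-1}\rho_b(1)$.

*Proof.* We use $hk\le f_k\le hk\,e^{hk}$. By convexity, $f_k/h\le(e^{bk}-1)/b$. Hence $M(b)\le h/b$, which gives (a). For (b), take $k=\lceil1/b\rceil$ in the lower bound on $f_k$, and maximize $hk\,e^{-(b-h)k}$ over real $k$. For (c), the sum $f_k/f_1=1+\varphi+\dots+\varphi^{k-1}$ is at most $e^{b(k-1)}/(1-e^{-b})$, and also at most $3^{k-1}$. □

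## 3 A Geometric Random Walk Model with an Unknown Transition Probability

Solving the equation for $\xi$ in terms of $p$ gives $p=(\xi-\alpha)/(\alpha(\xi^2-1))$. It follows that $p\mapsto b(p)$ is a continuous decreasing bijection from $(0,1)$ onto $(\log(1/\alpha),\infty)$. We call $p\in(0,1)$ *admissible* if $v(p)<\infty$, that is, if
$$p\le\bar p:=\frac{\varphi-\alpha}{\alpha(\varphi^2-1)}.$$
Note that $\bar p>1/2$ exactly when $\alpha(\varphi+1/\varphi)<2$, and $\bar p<1$ exactly when $\alpha\varphi>1$.

**Definition 3.1.** The *best guarantee* is
$$R_n=\sup_\tau\ \inf_{p\text{ admissible}}r(\tau,p).$$
The rule may depend on $\alpha$, $\varphi$ and $n$, but not on $p$.

Let $s_*$ be the smallest speed of an admissible $p$. It is attained at $p=\min\{\bar p,1/2\}$, and every number in $[s_*,1)$ is the speed of an admissible $p\le1/2$. The parameter that governs the problem is
$$\lambda=(n+1)s_*.$$
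To see why, note that by (2) the time to reach the strike has squared relative fluctuation at most $1/(ns)$. We also use the notation
$$w=\tanh(b/2),\qquad s_0=\sqrt{1-\alpha^2},\qquad\delta=\sqrt{\frac{1-\alpha}{1+\alpha}}.$$

**Lemma 3.1.**

(a) *The probabilities $p$ and $1-p$ have the same speed, and $\xi(1-p)=(p/q)\,\xi(p)$.*

(b) *We have $w\ge\delta$ exactly when $p\le1/2$, and*
$$s=w+\frac{1-\alpha}{\sinh b}=s_0\cosh\log\frac w\delta.\tag{4}$$

(c) *Let $w,w'>0$ lie on the same side of $\delta$, and let $s,s'$ be the corresponding values of the last expression in (4). Then $\cosh\log(w/w')\le\max\{s/s',s'/s\}$.*

(d) *We have $h\le3s_*$ and $1-\alpha\le s_*^2$.*

*Proof.* Part (a) is immediate from (1).

For (b), add $\alpha p=(1+s)e^{-b}/2$ and $\alpha q=(1-s)e^b/2$ to get $\alpha=\cosh b-s\sinh b$. This is the first equality in (4). The second follows from $1/\sinh b=(1-w^2)/(2w)$. At $p=1/2$ we have $s=s_0$, hence $w=\delta$, and $w$ decreases in $p$.

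For (c), let $u,u'$ have the same sign and $|u|\ge|u'|$. The addition formula gives $\cosh u\ge\cosh u'\cosh(u-u')$.

For (d), an admissible $p$ has $s\ge w\ge\tanh(h/2)\ge h/3$, and $s^2\ge1-\alpha^2\ge1-\alpha$. □

The number $\xi(1-p)$ is the root $\zeta_-$ of the dual difference equation in [15]. Part (a) and formula (3) together say that a rule is evaluated under the same law $Q_s$ at $p$ and at $1-p$. Only the function $\rho_b$ differs.

## 4 Optimal Exercise Under an Unknown Transition Probability

### 4.1 Far from the Money

Suppose the holder is told the speed, so that only two scenarios $b_1,b_2\ge h$ remain. She must choose a distribution $\mu$ for the exercise level. This is the linear program
$$\Gamma(b_1,b_2)=\sup\Big\{\gamma:\ \sum_{k\ge1}\mu_k\rho_{b_i}(k)\ge\gamma\ \ (i=1,2),\quad\sum_{k\ge1}\mu_k=1,\quad\mu\ge0\Big\}.\tag{5}$$
Our candidate for the limiting guarantee is
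$$G=\inf\{\Gamma(b(p),b(1-p)):\ p>1/2\text{ admissible}\},$$
with $G=1$ if there is no such $p$. We first identify the worst pair.

**Lemma 4.1.** *If $h\le b_1\le b_1'<b_2'\le b_2$, then $\Gamma(b_1',b_2')\ge\Gamma(b_1,b_2)$.*

*Proof.* Let $k_i$ be the least maximizer of $\rho_{b_i'}$, with $k_1=\infty$ if $b_1'=h$. Then $k_2\le k_1$. Let $\bar k$ be the point of $[k_2,k_1]$ nearest to $k$. It suffices to show that $\rho_{b_i'}(\bar k)\ge\rho_{b_i}(k)$ for $i=1,2$, since we may then replace $\mu$ by its image under $k\mapsto\bar k$.

Take $i=2$. If $k\le k_2$, the left side is 1. If $k>k_2$, then $k_2\le\bar k\le k$, and unimodality gives
$$\rho_{b_2'}(\bar k)\ge\rho_{b_2'}(k)=\frac{f_k}{f_{k_2}}e^{-b_2'(k-k_2)}\ge\frac{f_k}{f_{k_2}}e^{-b_2(k-k_2)}=\frac{\rho_{b_2}(k)}{\rho_{b_2}(k_2)}\ge\rho_{b_2}(k).$$
The case $i=1$ is symmetric when $k_1<\infty$. When $k_1=\infty$, we have $b_1=b_1'=h$ and $\bar k\ge k$, and $\rho_h$ is increasing. □

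**Lemma 4.2.** *The constant $G$ is given as follows.*

(a) *If $\alpha(\varphi+1/\varphi)\ge2$, then $G=1$.*

(b) *If $\alpha\varphi\le1$, then*
$$G=\frac1{2-c},\qquad c=\frac{\alpha f_1}{\sup_k\alpha^kf_k}.\tag{6}$$

(c) *In the remaining case, put*
$$\zeta=\frac{\varphi-\alpha}{\alpha\varphi-1},\qquad x_k=1-\varphi^{-k},\qquad y_k=\rho_{\log\zeta}(k),$$
*and let $\ell$ be the largest $k\ge1$ with $y_k\ge x_k$. Then*
$$G=\begin{cases}\dfrac{x_{\ell+1}y_\ell-x_\ell y_{\ell+1}}{(y_\ell-x_\ell)+(x_{\ell+1}-y_{\ell+1})}&\text{if }\dfrac{f_{\ell+1}}{f_\ell}\ge\dfrac\zeta\varphi,\\[3ex]\dfrac{M(\log(\zeta/\varphi))}{M(\log(\zeta/\varphi))+M(\log\zeta)}&\text{otherwise.}\end{cases}\tag{7}$$

*In all cases $G\ge1/2$, and the infimum of $G$ over $\alpha$ and $\varphi$ is $1/2$.*

*Proof.* In case (a) no $p>1/2$ is admissible. In the other cases, Lemma 4.1 shows that $\Gamma(b(p),b(1-p))$ is nonincreasing in $p>1/2$.

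In case (b) every $p$ is admissible, so we let $p\to1$. By Lemma 2.2(c), $\rho_{b(1-p)}$ tends uniformly to the indicator of $\{1\}$. Also $\rho_{b(p)}(1)\to c$, because $M(b)$ increases to $M(\log(1/\alpha))$ as $b$ decreases to $\log(1/\alpha)$. If $\mu_1=\theta$, the two sums in (5) are at most $\theta c+1-\theta+o(1)$ and $\theta+o(1)$. These bounds are approached by placing mass $\theta$ at 1 and the rest at a near-maximizer of $\rho_{b(p)}$. Hence
$$G=\max_{0\le\theta\le1}\min\{\theta c+1-\theta,\ \theta\}=\frac1{2-c}.$$

In case (c) the infimum is attained at $\bar p$. There $\xi(\bar p)=\varphi$, and $\xi(1-\bar p)=\zeta$ by Lemma 3.1(a). So $G=\Gamma(h,\log\zeta)$, which is evaluated in Appendix A.

A fair coin toss between near-maximizers of the two functions shows that $\Gamma\ge1/2$. When $\alpha\varphi=1$, formula (6) gives $G=\varphi/(\varphi+1)$, which tends to $1/2$ as $\varphi\to1$. □

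The holder is not told the speed and has to estimate it. The next lemma shows that a small relative error in $w$ is harmless, uniformly in the parameters.

**Lemma 4.3.** *For every $\varepsilon\in(0,1)$ there is an $\eta>0$, depending only on $\varepsilon$, with the following property. Let $K$ be the least integer with $\varphi^{-K}\le\varepsilon$. Let $b,b'\ge h$, and suppose that $w=\tanh(b/2)$ and $w'=\tanh(b'/2)$ satisfy $|\log(w/w')|\le\eta$. Then*
$$\rho_b(\min\{k,K\})\ge\rho_{b'}(k)-3\varepsilon\qquad\text{for all }k\ge1.$$

*Proof.* Since $f_ke^{-bk}=(1-\varphi^{-k})e^{-(b-h)k}$, we have $\rho_b(K)\ge(1-\varepsilon)\rho_b(k)$ for $k>K$. Thus $m_b=\max_{1\le k\le K}\rho_b(k)$ lies in $[1-\varepsilon,1]$. Put $\tilde\rho_b=\rho_b/m_b$ on $\{1,\dots,K\}$. For $j=\min\{k,K\}$ we then have
$$\rho_b(j)\ge\tilde\rho_b(j)-\varepsilon,\qquad\tilde\rho_{b'}(j)\ge\rho_{b'}(k)-\varepsilon.$$
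It remains to show that $|\tilde\rho_b-\tilde\rho_{b'}|\le\varepsilon$.

Let $B=\log(3/\varepsilon)$. If $b,b'\ge B$, then by Lemma 2.2(c) both functions equal 1 at $k=1$ and lie in $[0,\varepsilon]$ elsewhere.

Otherwise, for small $\eta$, both $b$ and $b'$ are at most $B+1$. Since $d\log b/d\log w=\sinh b/b$, we get $|\log(b/b')|\le\eta\sinh(B+1)/(B+1)$. Let $\chi(x)=xe^{-x}$ and
$$F_b(k)=\frac bh\,f_ke^{-bk}=\frac{f_k}{hk}\,\chi(bk).$$
We have $|x\chi'(x)|\le1$, and $f_k/(hk)\le\varphi^K\le2/\varepsilon$ for $k\le K$. Therefore $|F_b-F_{b'}|\le(2/\varepsilon)|\log(b/b')|$ on $\{1,\dots,K\}$. By Lemma 2.2(b), the maxima of $F_b$ and $F_{b'}$ on this set are at least $(1-\varepsilon)e^{-B-2}$. As $\tilde\rho_b$ is $F_b$ divided by its maximum, the claim follows once $\eta$ is small enough in terms of $\varepsilon$. □

**Theorem 4.1.** *Under assumptions 1–3, $R_n\le G$ for every $n\ge0$. For every $\varepsilon>0$ there is a number $\lambda_\varepsilon$, independent of $\alpha$ and $\varphi$, such that $R_n\ge G-\varepsilon$ whenever $\lambda\ge\lambda_\varepsilon$. In particular, $R_n\to G$ as $n\to\infty$.*

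*Proof.* Let $p>1/2$ be admissible and let $\tau$ be any rule. By (3) and Lemma 3.1(a), the ratios $r(\tau,p)$ and $r(\tau,1-p)$ are the integrals of $\rho_{b(p)}$ and $\rho_{b(1-p)}$ against the same measure on $\{1,2,\dots\}$. This measure has mass at most 1. The smaller ratio is therefore at most $\Gamma(b(p),b(1-p))$, and so $R_n\le G$.

For the lower bound, fix $\varepsilon\in(0,1)$ and take $\eta$ and $K$ from Lemma 4.3. Choose $\gamma\in(0,1)$ with $(1+\gamma)/(1-\gamma)\le\cosh\eta$. Each $\sigma\in[s_*,1)$ is the speed of one or two admissible probabilities. By the definition of $G$, there is a distribution $\mu^\sigma$ such that $\sum_k\mu^\sigma_k\rho_{b(p')}(k)\ge G-\varepsilon$ for each such probability $p'$. For $n\ge1$ consider this rule:

1. Wait for the first time $T$ at which the price reaches the strike.
2. Set $\sigma=\max\{s_*,(1-\gamma)n/T\}$.
3. Draw $k$ from $\mu^\sigma$, and exercise on reaching level $\min\{k,K\}$.

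Let $p$ be admissible with speed $s$. By (2) and Chebyshev's inequality, the event $|sT/n-1|\le\gamma$ has $Q_s$-probability at least $1-1/(\gamma^2ns_*)$. On this event,
$$\frac{1-\gamma}{1+\gamma}\,s\le\sigma\le s.$$
Let $p'$ be the probability with speed $\sigma$ on the same side of $1/2$ as $p$. It is admissible. If $p\le1/2$, this is because $\sigma\ge s_*$. If $p>1/2$, it is because $\sigma\le s$ forces $p'\le p$.

Lemma 3.1(c) gives $|\log(w(p)/w(p'))|\le\eta$. By Lemma 4.3, on this event the conditional expectation of $\rho_b(\min\{k,K\})$ given $T$ is at least $G-4\varepsilon$. Hence, by (3),
$$r(\tau,p)\ge G-4\varepsilon-\frac1{\gamma^2ns_*}.$$
Since $ns_*\ge\lambda-1$ and $\gamma$ depends only on $\varepsilon$, the theorem follows. □

The rule does not estimate $p$ by the observed frequency of upward moves. Under $Q_s$, which weights paths by their contribution to the pay-off, that frequency tends to $(1+s)/2$ and not to $p$.

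### 4.2 Near the Money

When $\lambda$ is small, the climb to the strike reveals little. The difficult values of $b$ are those between $s_*$ and $1/(n+1)$. They fill a range of logarithmic length
$$L=\log(1/\lambda).$$
We first show that the values near or beyond the ends of this range cost only a constant factor.

**Lemma 4.4.** *There is a rule $\tau^\circ$ with the following property. For every $\varepsilon\in(0,1)$ there is a constant $c(\varepsilon)>0$, depending only on $\varepsilon$, such that $r(\tau^\circ,p)\ge c(\varepsilon)$ for every admissible $p$ with $b\ge\varepsilon/(n+1)$ or $b\le s_*/\varepsilon$.*

*Proof.* Define a *timed rule* with parameters $(d,z)$ as follows. Measure the time $T$ between the first visits to levels $z-d$ and $z$, and put $\sigma=\max\{s_0,d/T\}$. By a fair coin, choose one of the two solutions $w'>0$ of $\sigma=s_0\cosh\log(w'/\delta)$. Exercise on reaching level $k=z+\lceil1/w'\rceil$.

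Let $N=\lceil1/s_*\rceil$. The rule $\tau^\circ$ uses each of the following with probability $1/3$: exercise at level 1, the timed rule $(n,0)$, and the timed rule $(N,N)$. If $n=0$, the second is replaced by the first.

If $b\ge\varepsilon$, the first component has ratio at least $1-e^{-\varepsilon}$, by Lemma 2.2(c). Suppose then that $b<\varepsilon$, so that $b/3\le w\le b/2$. If $b\ge\varepsilon/(n+1)$, then $n\ge1$ and $ns\ge nw\ge\varepsilon/6$. If $b\le s_*/\varepsilon$, then $Ns\ge1$ and $bN\le1+1/\varepsilon$. In either case one of the timed rules satisfies
$$ds\ge\varepsilon/6,\qquad bz\le1+1/\varepsilon.$$

By (2), the variable $V=sT/d$ has mean 1 and second moment at most $C=1+6/\varepsilon$ under $Q_s$. The Paley–Zygmund inequality gives $Q_s(V\ge1/2)\ge1/(4C)$. Markov's inequality gives $Q_s(V>8C)\le1/(8C)$. So with probability at least $1/(8C)$ we have $s/(8C)\le\sigma\le2s$.

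Independently, with probability at least $1/2$, the coin selects $w'$ on the same side of $\delta$ as $w$. Lemma 3.1(c) then gives $1/(16C)\le w/w'\le16C$. Consequently
$$\frac1{8C}\le\frac b{w'}\le bk\le bz+b+\frac b{w'}\le2+\frac1\varepsilon+48C.$$
On this event Lemma 2.2(a) bounds $\rho_b(k)$ below by a positive function of $\varepsilon$. Formula (3) completes the proof. □

For the remaining values of $b$ we compare with the symmetric walk. Put $a=\operatorname{artanh}s$. The likelihood ratio of $Q_s$ to $Q_0$ at time $t$ is $(1-s^2)^{t/2}e^{a(J_t+n)}$, so (3) becomes
$$r(\tau,p)=\mathbb E^{Q_0}\big[(1-s^2)^{\tau/2}e^{a(J_\tau+n)}\rho_b(J_\tau)\big].\tag{8}$$

Call a sequence of data $(\alpha,\varphi,n,b)$ *intermediate* if $b(n+1)\to0$ and $b/s_*\to\infty$. Along such a sequence $b\to0$. Lemma 3.1(d) gives $h/b\to0$ and $(1-\alpha)/b^2\to0$, so $b$ eventually corresponds to an admissible $p$. By (4) and Lemma 2.2(b),
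$$\frac hb\to0,\qquad\frac sb\to\frac12,\qquad\frac ab\to\frac12,\qquad an\to0,\qquad\frac h{bM(b)}\to e.\tag{9}$$

The factor $(1-s^2)^{\tau/2}$ in (8) is the cost of time. It suggests exercising just after an unusually fast rise. For $\lambda<1$ and $A>0$, we define the rule $\tau_A$ as follows:

1. Draw $U$ with $\log U$ uniformly distributed on $[\log(n+1),\log(1/s_*)]$.
2. Inspect the price at the times $t_i=\lceil4^iU^2\rceil$, $i=0,1,2,\dots$
3. Exercise at the first of these times at which $J_{t_i}\ge A\sqrt{t_i}$.

**Lemma 4.5.** *For every $c<2e$ there exist $A>0$ and $\varepsilon\in(0,1)$, depending only on $c$, such that $r(\tau_A,p)\ge c/L$ for every admissible $p$ with $s_*/\varepsilon\le b\le\varepsilon/(n+1)$.*

*Proof.* Put
$$\psi(x)=e\,x\exp\Big(-\frac x2-\frac{x^2}{8A^2}\Big),\qquad c_A=\int_0^\infty\psi(x)\,\frac{dx}x.$$
As $A\to\infty$, $c_A$ increases to $2e$. Fix $A$ with $c_A>c$. If no $\varepsilon$ worked, there would be an intermediate sequence with $L\,r(\tau_A,p)<c$ throughout. It therefore suffices to prove that $\liminf L\,r(\tau_A,p)\ge c_A$ along every intermediate sequence.

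Write $\tau=\tau_A$. On $\{\tau<\infty\}$ we have $J_\tau\ge1$ and $\tau\le J_\tau^2/A^2$. Using also $f_k\ge hk$ and $e^{an}\ge1$, the integrand in (8) is at least $\Psi(bJ_\tau)$, where
$$\Psi(x)=\frac h{bM(b)}\,x\exp\Big(-\Big(1-\frac ab\Big)x+\frac{\log(1-s^2)}{2A^2b^2}\,x^2\Big).$$
By (9), $\Psi\to\psi$ uniformly on compact subsets of $[0,\infty)$. Substituting $u=bU$ gives
$$L\,r(\tau,p)\ge\int_{b(n+1)}^{b/s_*}\mathbb E^{Q_0}\big[\Psi(bJ_\tau)\,\big|\,U=u/b\big]\,\frac{du}u.\tag{10}$$

Let $W$ be a standard Brownian motion. The sequence $2^{-i}W_{4^i}$ is a stationary Gaussian autoregression with coefficient $1/2$, and hence is ergodic. So the first index $I$ with $W_{4^I}\ge2^IA$ is almost surely finite. Put $Y=W_{4^I}>0$.

Fix $u>0$ and let $U=u/b$. Then $U\to\infty$ and $n/U\to0$. By the central limit theorem, for each $i$ the vector $(bJ_{t_0},\dots,bJ_{t_i})$ converges in law under $Q_0$ to $u(W_1,W_4,\dots,W_{4^i})$. The rescaled boundary $bA\sqrt{t_i}$ converges to $2^iAu$. The Gaussian limit has a density, so the contribution of $\{\tau=t_i\}$ to the conditional expectation in (10) has lower limit at least $\mathbb E[\psi(uY);I=i]$. Summing over $i$, the conditional expectation has lower limit at least $\mathbb E\,\psi(uY)$.

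The interval of integration in (10) eventually contains any given $u>0$. By Fatou's lemma and the scale invariance of $du/u$,
$$\liminf L\,r(\tau,p)\ge\mathbb E\int_0^\infty\psi(uY)\,\frac{du}u=c_A.\qquad\square$$

**Theorem 4.2.** *Under assumptions 1–3, the following hold uniformly in $\alpha$, $\varphi$ and $n$.*

(a) *As $\lambda\to0$,*
$$R_n=\frac{2e+o(1)}{\log(1/\lambda)}.$$

(b) *There are absolute constants $c_1,c_2>0$ such that, for all values of the parameters,*
$$\frac{c_1}{\log(2+1/\lambda)}\le R_n\le\frac{c_2}{\log(2+1/\lambda)}.$$

(c) *As $s_*\to0$, a rule that draws its exercise level independently of the path guarantees at most $(e+o(1))/\log(1/s_*)$.*

*Proof.* We begin with the lower bound in (a). Fix $c<2e$ and take $A$ and $\varepsilon$ from Lemma 4.5. Use $\tau^\circ$ with probability $L^{-1/2}$ and $\tau_A$ otherwise. If $s_*/\varepsilon\le b\le\varepsilon/(n+1)$, the ratio is at least $(1-L^{-1/2})c/L$. For every other admissible $p$, Lemma 4.4 shows that it is at least $c(\varepsilon)L^{-1/2}$, which exceeds $c/L$ for large $L$. Hence $\liminf LR_n\ge2e$.

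For the upper bound, take any sequence of parameters with $L\to\infty$ and let
$$\mathcal I=\Big[Ls_*,\ \frac1{L(n+1)}\Big].$$
This interval has logarithmic length $L-2\log L$. Every choice of $b\in\mathcal I$ produces an intermediate sequence, so (9) holds uniformly on $\mathcal I$. Fix $\varepsilon\in(0,1/2)$. Since $f_k\le hk\,e^{hk}$, we eventually have
$$e^{a(k+n)}\rho_b(k)\le(1+\varepsilon)\,e\,bk\,e^{-(1/2-\varepsilon)bk}\qquad(b\in\mathcal I,\ k\ge1).$$
For each $k$, the integral of the right side against $db/b$ over $(0,\infty)$ is $(1+\varepsilon)e/(1/2-\varepsilon)$. Drop the factor $(1-s^2)^{\tau/2}\le1$ from (8) and integrate over $\mathcal I$. The law $Q_0$ does not depend on $b$, so every rule satisfies
$$(L-2\log L)\inf_pr(\tau,p)\le\frac{(1+\varepsilon)e}{1/2-\varepsilon}.$$
Letting $\varepsilon\to0$ proves (a).

By (a), statement (b) holds for $\lambda\le\lambda_0$, where $\lambda_0<1$ is an absolute constant. For $\lambda\ge\lambda_0$ put $\varepsilon=\sqrt{\lambda_0}$. Then $s_*/\varepsilon\ge\varepsilon/(n+1)$, so Lemma 4.4 covers every admissible $p$. Thus $c(\varepsilon)\le R_n\le1$, which proves (b).

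In (c), a level drawn from $\mu$ has ratio $\sum_k\mu_k\rho_b(k)$. This does not depend on $n$, so we may take $n=0$. By (9), eventually $\rho_b(k)\le(1+\varepsilon)e\,bk\,e^{-(1-\varepsilon)bk}$ on $\mathcal I$. The same integration gives the constant $e$. □

At the money, then, watching the path asymptotically at least doubles the guarantee. This happens even though the holder cannot estimate the intermediate values of $b$ accurately before she has to act.

As an application, let the period have length $\Delta$, with $\log\varphi$ and $\sqrt{1-\alpha}$ both of order $\sqrt\Delta$ as in the usual binomial approximation. By (4), $s_*$ is then also of order $\sqrt\Delta$. As $\Delta\to0$, the guarantee at the money is asymptotic to $4e/\log(1/\Delta)$. If the ratio $X_0/S$ stays below a fixed number less than 1, the guarantee stays bounded away from zero.

## 5 Numerical Illustrations

Take $\alpha=0.999$ and $\varphi=1.01$ as in [15], with the strike on the lattice.

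For $p=0.54$ we have $\xi=1.01173$, and the optimal level is $193$, a price of $6.82\,S$. For $p=0.46$ we have $\xi=1.18768$, and the optimal level is $6$, a price of $1.06\,S$. In both cases the walk moves up with probability $0.5458$ under $Q_s$. Any rule therefore produces the same distribution of exercise levels in (3), although the two optimal prices differ by a factor of more than six.

The worst pair is given by $\bar p=0.5478$ and $\zeta=1.22358$. Here $\ell=20$, and the second line of (7) applies. Both suprema are attained at $k=5$, so
$$G=\frac{1.01^5}{1+1.01^5}=0.5124.$$
However far out of the money the warrant starts, no rule can guarantee 52% of its value.

Table 1 gives the limiting guarantee for other discount factors. The entries are evaluated from (6), (7) and Theorem 6.1 below.

**Table 1:** Limiting guarantee far from the money for $\varphi=1.01$.

| $\alpha$ | 0.5 | 0.75 | 0.9 | 0.995 | 0.999 | 0.9999 |
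|---|---|---|---|---|---|---|
| call | 0.995 | 0.706 | 0.570 | 0.502 | 0.512 | 0.747 |
| put | 1 | 0.714 | 0.578 | 0.507 | 0.503 | 0.503 |

## 6 The Case of an American Perpetual Put Option

For the put we reverse the lattice. Write $X_t=S\varphi^{-J_t}$ with $J_0=-n$, and let $p$ be the probability that $J$ moves up. The pay-off is now $f_k=(1-\varphi^{-k})_+$. It is bounded, so every $p\in(0,1)$ is admissible. Define $M$, $\rho_b$ and $R_n$ with this pay-off.

**Theorem 6.1.** *Fix $\alpha$ and $\varphi$. Under assumptions 1–3, the best guarantee for the put satisfies $R_n\le1/(2-c)$ for all $n$, and $R_n\to1/(2-c)$ as $n\to\infty$, where*
$$c=\frac{\alpha(1-\varphi^{-1})}{\max_{k\ge1}\alpha^k(1-\varphi^{-k})}.$$

*Proof.* Formula (3) and Lemma 3.1(a)–(c) do not depend on the form of the pay-off, and now $s_*=s_0$. The ratio $f_{k+1}/f_k$ decreases from $1+1/\varphi$ to 1. So each $\rho_b$ is unimodal, and the proof of Lemma 4.1 applies for all $b>0$. Also $\rho_b(k)\le(2e^{-b})^{k-1}\rho_b(1)$, so $\rho_b$ tends uniformly to the indicator of $\{1\}$ as $b\to\infty$. The proof of Lemma 4.2(b) then gives $G=1/(2-c)$.

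The map $b\mapsto\rho_b$ is continuous in the supremum norm on the compact interval $[\log(1/\alpha),\infty]$. It is therefore uniformly continuous as a function of $\log w$. This gives the conclusion of Lemma 4.3 with $K=\infty$ and with $\eta$ depending also on $\alpha$ and $\varphi$. The proof of Theorem 4.1 now applies unchanged. □

## 7 The Case of an Unknown Step Distribution

We return to the call and drop the lattice. Let
$$Z_t=\log(X_t/S)=-x+Y_1+\dots+Y_t,\qquad x>0,$$
where the $Y_i$ are independent with law $P$. Let $\mathcal D$ be the class of laws with bounded support, $P(Y>0)>0$ and $\alpha\mathbb Ee^Y<1$. The holder knows $\alpha$ and $x$. She knows neither $P$ nor a bound on its support. As before, $r(\tau,P)$ denotes the ratio of her expected pay-off to the value under $P$.

For $P\in\mathcal D$ there is a unique $\beta>1$ with $\alpha\mathbb Ee^{\beta Y}=1$. Let $Q(dy)=\alpha e^{\beta y}P(dy)$. By convexity, $Q$ has positive mean. As in Lemma 2.1,
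$$\mathbb E[\alpha^\tau(e^{Z_\tau}-1)_+]=e^{-\beta x}\,\mathbb E^Q[g(Z_\tau)],\qquad g(z)=(e^z-1)_+e^{-\beta z}.\tag{11}$$
A *ladder epoch* is a time at which $Z$ reaches a new strict maximum, and a *ladder height* is the resulting increase of the maximum. Under $Q$ the ladder heights are independent copies of a bounded variable $H>0$.

The next lemma is a form of the theorem of Darling, Liggett and Taylor [3]. We recall the argument for completeness.

**Lemma 7.1.** *It is optimal to exercise at the first time that $Z_t\ge z^*$, where*
$$z^*=\log\frac{1-\mathbb E^Qe^{-\beta H}}{1-\mathbb E^Qe^{-(\beta-1)H}}>0.\tag{12}$$

*Proof.* Let $\Theta$ be independent of the walk, with $\mathbb P(\Theta\ge t)=\alpha^t$. Put $\Xi=\max_{t\le\Theta}(Z_t-Z_0)$ and $C=\mathbb Ee^\Xi$. Then $C\le\sum_t(\alpha\mathbb Ee^Y)^t<\infty$. Define $V(z)=\mathbb E(e^{z+\Xi}/C-1)_+$.

By Jensen's inequality, $V(z)\ge(e^z-1)_+$, with equality for $z\ge\log C$. Conditioning on the first step gives $V(z)\ge\alpha\mathbb EV(z+Y)$, with equality for $z\le\log C$. So $\alpha^tV(Z_t)$ is a supermartingale dominating the discounted pay-off, and it is a martingale until $Z$ reaches $[\log C,\infty)$. Since $V$ is bounded on $(-\infty,\log C]$, stopping at that time is optimal.

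The first ladder height occurring no later than $\Theta$ has the defective law $e^{-\beta y}Q(H\in dy)$. Restarting at that epoch gives
$$C=1-\mathbb E^Qe^{-\beta H}+C\,\mathbb E^Qe^{-(\beta-1)H}.$$
Hence $\log C=z^*$. □

Observation reveals $Q$, and $\beta$ is a solution of
$$\Lambda(\gamma):=\mathbb E^Qe^{-\gamma Y}=\alpha.$$
The function $\Lambda$ is strictly convex, so there are at most two solutions. Since $\Lambda'(\beta)=-\alpha\mathbb EY$, the sign of the drift under $P$ determines which one is $\beta$.

**Theorem 7.1.** *Fix $\alpha\in(0,1)$.*

(a) *There are rules $\tau_x^+$ and $\tau_x^-$, depending only on $\alpha$ and $x$, such that for every fixed $P\in\mathcal D$, as $x\to\infty$,*
$$r(\tau_x^+,P)\to1\ \text{ if }\mathbb EY\ge0,\qquad r(\tau_x^-,P)\to1\ \text{ if }\mathbb EY\le0.$$
*Choosing between them by a fair coin gives $\liminf_{x\to\infty}r\ge1/2$ for every $P\in\mathcal D$.*

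(b) *For every family of rules $(\tau_x)$ and every $\varepsilon>0$, there is a two-point law $P\in\mathcal D$ with $\liminf_{x\to\infty}r(\tau_x,P)\le1/2+\varepsilon$.*

*Proof.* (a) Let $m=\lceil\sqrt x\,\rceil$ and wait until the $m$-th ladder epoch. By then at least $m$ steps have been observed. Form the set
$$\hat{\mathcal I}=\Big\{\gamma\in\mathbb R:\ \frac1m\sum_{i=1}^me^{-\gamma Y_i}\le\alpha+m^{-1/4}\Big\},$$
which is an interval by convexity. Let $\hat\beta=\inf\hat{\mathcal I}$ for $\tau_x^+$ and $\hat\beta=\sup\hat{\mathcal I}$ for $\tau_x^-$. If $1<\hat\beta<\infty$, define $\hat z$ by (12), using $\hat\beta$ and the empirical distribution of the $m$ ladder heights. Otherwise put $\hat z=1$. From then on, exercise as soon as $Z_t\ge\hat z$.

By Chebyshev's inequality, $\beta\in\hat{\mathcal I}$ with $Q$-probability tending to 1. Suppose $\mathbb EY\ge0$. Then $\Lambda(\beta-\varepsilon)>\alpha$ for every $\varepsilon>0$, so $\beta-\varepsilon\notin\hat{\mathcal I}$ with $Q$-probability tending to 1. Thus $\inf\hat{\mathcal I}\to\beta$ in $Q$-probability. If $\mathbb EY\le0$, the same argument at $\beta+\varepsilon$ shows that $\sup\hat{\mathcal I}\to\beta$.

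Let $B$ bound the steps. The empirical Laplace transform of the ladder heights is $B$-Lipschitz on $[0,\infty)$. The law of large numbers therefore gives $\hat z\to z^*$ in $Q$-probability for the rule with the correct sign.

For $y<0<z$, let $u_y(z)$ be the $Q$-expectation of $g(Z)$ at the first entrance to $[z,\infty)$, starting from $y$. For $z>0$ put
$$D(z)=\mathbb E^Qg(z+H)-g(z)=e^{-\beta z}\big(1-\mathbb E^Qe^{-\beta H}\big)-e^{-(\beta-1)z}\big(1-\mathbb E^Qe^{-(\beta-1)H}\big).$$
This function is continuous, and it vanishes at $z^*$ by (12).

For $0<z_1<z_2$, telescoping along the ladder epochs shows that $u_y(z_2)-u_y(z_1)$ is the expected sum of $D$ over the successive maxima that fall in $[z_1,z_2)$. The expected number of successive maxima in an interval of length at most 1 is bounded by a constant depending only on $Q$. Hence
$$\sup_{y<0}|u_y(z)-u_y(z^*)|\to0\qquad\text{as }z\to z^*.\tag{13}$$
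Moreover, $u_y(z^*)\ge\min_{[z^*,z^*+B]}g>0$ for all $y<0$.

For large $x$ we have $mB<x$. The position $\bar Z$ at the $m$-th ladder epoch is then negative, and the optimal rule has not yet exercised. By (11) and the strong Markov property, the ratio achieved is
$$\frac{\mathbb E^Qu_{\bar Z}(\hat z)}{\mathbb E^Qu_{\bar Z}(z^*)}.$$
Since $0\le g\le1$, (13) shows that this tends to 1.

(b) Choose $\varphi\in(1,2]$ with $\alpha\varphi<1$. Let $Y=h$ with probability $p$ and $Y=-h$ otherwise. These laws belong to $\mathcal D$ for all $p\in(0,1)$. Fix $\theta\in(0,h)$ and let $x=(n+1)h-\theta$. This is the lattice problem with pay-off $f_k=e^\theta\varphi^{k-1}-1$ for $k\ge1$, and zero for $k\le0$.

Formula (3) holds for this pay-off. As in Theorem 4.1, the smaller of the ratios at $p$ and $1-p$ is at most $\Gamma(b(p),b(1-p))$, which does not depend on $n$. As $p\to1$, the argument of Lemma 4.2(b) shows that this bound tends to $1/(2-c)$, where now
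$$c\le\frac{f_1}{\alpha f_2}\le\frac{e^\theta-1}{\alpha(\varphi-1)}.$$
Choose $\theta$ small and then $p$ close to 1, so that the bound is at most $1/2+\varepsilon$. One of the two laws then has ratio at most $1/2+\varepsilon$ for infinitely many $n$. □

## 8 Conclusions

A holder who does not know the transition probability can learn the speed of a successful climb, but not whether the climb went with the drift or against it. Far from the money this is her only difficulty. We have found its exact cost for the call and the put on the lattice, and shown that for calls with general bounded steps the sharp cost is one half. Near the money the speed is also unknown, and the guarantee for the call decays like $2e/\log(1/\lambda)$.

Two matters remain open. For $\lambda$ of order one, we know $R_n$ only up to a constant factor. The convergence in Theorem 7.1 is proved for each fixed law, and we do not know over which classes of laws it can be made uniform.

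## A Solution of the Two-Scenario Linear Program

We prove formula (7). The quantity $\Gamma(h,\log\zeta)$ is the supremum of $\min\{x,y\}$ over mixtures of the points $(x_k,y_k)$, $k\ge1$. These points converge to $(1,0)$ and lie on the curve
$$y(x)=\frac{x(1-x)^{\kappa-1}}{M(\log\zeta)},\qquad\kappa=\frac{\log\zeta}h>1.$$
The ratio $y_k/x_k$ is proportional to $(\varphi/\zeta)^k$, so it decreases to zero. At a maximizer of $y_k$ we have $y_k=1>x_k$. Thus $\ell$ is well defined, $y_k\ge x_k$ exactly for $k\le\ell$, and $y_{\ell+1}<y_\ell$. We will also use the identity
$$\frac{y_k}{1-x_k}=\frac{f_k(\varphi/\zeta)^k}{M(\log\zeta)}.\tag{14}$$

In each of the two cases we find a line of negative slope that lies on or above all the points. The coordinate at which such a line meets the diagonal is an upper bound for $\Gamma$.

**The case $f_{\ell+1}/f_\ell<\zeta/\varphi$.** Since $f_{k+1}/f_k$ is decreasing, the sequence (14) attains its maximum
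$$m=\frac{M(\log(\zeta/\varphi))}{M(\log\zeta)}$$
at some $k\le\ell$. All the points lie on or below the line $y=m(1-x)$, so $\Gamma\le m/(1+m)$. The maximizing point lies on this line, on or above the diagonal. Mixing it with points that tend to $(1,0)$ approaches the intersection of the line with the diagonal. Hence $\Gamma=m/(1+m)$, which is the second line of (7).

**The case $f_{\ell+1}/f_\ell\ge\zeta/\varphi$.** Let $\mathcal L$ be the affine function through the points with indices $\ell$ and $\ell+1$. Its slope is negative. By (14), $\mathcal L(x)/(1-x)$ does not decrease from $x_\ell$ to $x_{\ell+1}$, which means that $\mathcal L(1)\ge0$. So the function $E(x)=y(x)-\mathcal L(x)$ satisfies
$$E(x_\ell)=E(x_{\ell+1})=0,\qquad E(1)\le0.$$
On $(0,1)$, $E''$ has the sign of $\kappa x-2$. Thus $E'$ first decreases strictly and then, possibly, increases strictly. At any three points of $(0,1)$, the value of $E'$ at the middle one is therefore less than the larger of the other two values.

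Suppose $E(x)>0$ for some $x<x_\ell$. The mean value theorem gives three points, in increasing order, at which $E'$ is negative, zero and nonpositive. Suppose instead that $E(x)>0$ for some $x\in(x_{\ell+1},1)$. It then gives three points at which $E'$ is zero, positive and negative. Both are impossible, so all the points $(x_k,y_k)$ lie on or below $\mathcal L$.

The points with indices $\ell$ and $\ell+1$ lie on opposite sides of the diagonal. A mixture of the two therefore attains the intersection of $\mathcal L$ with the diagonal. Its coordinate is the first line of (7). □
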